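\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Sellers}{\mathcal S}
\newcommand{\Buyers}{\mathcal B}
\newcommand{\Qualities}{\mathcal Q}
\newcommand{\Domain}{\mathcal D}
\newcommand{\kw}{\kappa^{\mathrm w}}
\newcommand{\kf}{\kappa^{\mathrm f}}

\title{\bf\Large Price-preserving tallies: information for weak and full
implementation of efficient trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite market with $K$ seller qualities and $L$ buyer types,
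\citet{Vaccari2026} makes efficient trade an ex post equilibrium by certifying
a statistic of market composition with $\max\{K,L\}$ values. Inefficient
equilibria can remain. We show that $K$ values always suffice for such an
equilibrium, with a balanced budget and ex post individual rationality. If all
compositions are possible, there are preferences for which no mechanism can use
fewer. Requiring in addition that every pure or mixed Nash equilibrium at every
type profile be efficient takes at most
$\min\{\max\{K,L\},\,K(1+K\log_2(KL+1))^K\}$ values. The mechanism for this is
finite, and uses lotteries, fines, and compulsory trades out of equilibrium. If
all compositions are possible and buyers outnumber sellers, the stronger
requirement needs $\Omega(\log L)$ values for some preferences. In such
markets, for fixed $K$, its worst-case cost is therefore $\Theta(\log\log L)$
certified bits.
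\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Private information on both sides of a market usually stands in the way of
efficient trade. A little outside evidence can remove the obstacle.
\citet{Vaccari2026} considers a finite market in which a registry certifies a
\emph{tally}, a statistic of how many sellers and buyers there are of each
type. The trading institution calls off all trade when the reports disagree
with the tally. His main theorem shows that a tally which exposes every
unilateral lie makes efficient trade an ex post equilibrium. With $K$ seller
qualities, $L$ buyer types, and no restriction on market composition, the
smallest such tally has $\max\{K,L\}$ values.

That theorem has two limitations. Its bound is the cost of exposing all lies,
whereas an institution need only deter the profitable ones. Moreover, the
truthful equilibrium can coexist with inefficient ones, even if the entire
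composition of the market is certified. This paper improves the theorem in both
respects. It keeps the same market and the same kind of certificate, and its
constructions place no restriction on values or costs.

The first result is that $K$ announcements are enough for an efficient ex post
equilibrium, however many buyer types there are. The tally checks the sellers,
and the buyers pay Vickrey prices. The sellers can collect these payments
because the check has already settled their incentives, so the budget balances.
When all compositions are possible, no mechanism does better for all
preferences.

The second and principal result concerns full implementation. We ask for an
efficient ex post equilibrium and also for the efficiency of every Nash
equilibrium, pure or mixed, at every type profile. This never takes more than
$\max\{K,L\}$ announcements. For fixed $K$, it takes only $O((\log L)^K)$.

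To see where the logarithm comes from, suppose that two buyers with distinct
values in $\{0,\ldots,L-1\}$ compete for one costless good. Write the values in
binary, and announce the first place in which they differ. The common leading
digits, followed by a one and then by zeros, form a market-clearing price.
Given the announcement, either value alone determines this price. A buyer may
be able to lie without being detected, but such a lie cannot move the price. We
show that a similar certificate exists with any number of goods and arbitrary
values, and we call it a \emph{price-preserving tally}.

Once no individual can move prices, it is safe to let every participant object
to her assignment and ask for another one at those prices. Someone wishes to
object whenever the assignment is inefficient. We build a finite mechanism
around this observation. Out of equilibrium it uses lotteries, fines, and
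compulsory trades, but it verifies nobody's type and never needs a subsidy.

The third result shows that the dependence on $L$ cannot be removed. If all
compositions are possible and buyers can be in competition for a good, some
preferences require a number of announcements of order at least $\log L$ for
full implementation. In such markets, and for fixed $K$, three tasks have
different worst-case costs as $L$ grows. Supporting an efficient equilibrium
takes a constant number of certified bits, excluding the inefficient ones takes
order $\log\log L$ bits, and exposing every lie takes order $\log L$ bits.

\subsection{Related literature}

The closest work is \citet{Vaccari2026}, from which we take the model and the
use of a modular sum to check reports. His Appendix~B.6 drops the buyer counts
when buyer types are public or when one fixed price vector sorts the buyers. We
need neither assumption. His Appendix~B.2 derives a lower bound of $K$ under a
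condition on sellers' gains from imitation, and our lower bound of $K$ applies
that argument to an explicit environment. His Appendix~B.7 exhibits the
inefficient equilibria and lists instruments that might remove them, including
penalties and the revision of reports. It does not construct a mechanism that
removes them with the tally as its only evidence.

\citet{BoukourasKoufopoulos2017} obtain first-best allocations as a unique
equilibrium when all realized type frequencies are commonly known and
preferences satisfy single crossing. Their solution concept differs from ours,
and they use the whole composition of the market. \citet{Yan2025} shows that
giving agents signals about one another can help full Bayesian implementation.
\citet{Cummings2016} measure the length of a broadcast that coordinates
obedient agents on a nearly optimal allocation, and \citet{Dutting2021}
approximate efficiency in two-sided markets with one sample from each seller's
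distribution. Our question concerns exact efficiency and strategic agents.

The analysis of prices rests on the assignment game of
\citet{ShapleyShubik1971}. The payments in our first result are those of
\citet{Vickrey1961}, as extended by \citet{Demange1982} and
\citet{Leonard1983}. That result is a short combination of these payments with
Vaccari's check. Choosing the point of an interval whose index is divisible by
the highest power of two is a familiar device, related to vertex rankings
\citep{Iyer1988} and two-hop labels \citep{Cohen2003}. The new step is to show
that it can be applied to competitive prices one coordinate at a time.

Our mechanism borrows from implementation theory. Objections play the role that
preference reversals play in \citet{Maskin1999}. A small lottery that elicits
preferences, backed by fines for inconsistent messages, comes from
\citet{AbreuMatsushima1992}, and the lottery used here is that of
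\citet{BDM1964}. \citet{Chen2022} combine such tools to obtain exact
implementation in mixed Nash equilibrium with finite mechanisms. Their agents
report the entire state. We must also preserve an equilibrium in which each
agent uses only her own type and the tally. This double requirement is an ex
post counterpart of the secure implementation of \citet{Saijo2007}, which the
second-price auction fails. Our logarithmic lower bound quantifies that failure
in terms of certified information.

\section{Model}

The sellers are $\Sellers=\{1,\ldots,N\}$ and the buyers are
$\Buyers=\{1,\ldots,M\}$, with $N,M\geq1$. We use $i$ for a seller, $j$ for a
buyer, and $h$ for an agent on either side. Seller $i$ holds one good and
privately knows its quality $q_i\in\Qualities=\{q^0,\ldots,q^{K-1}\}$. Buyer
$j$ wants at most one good and privately knows his type
$\theta_j\in\Theta=\{\theta^0,\ldots,\theta^{L-1}\}$. A profile $\omega$ lists
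the type $\omega_h$ of every agent.

An \emph{environment} consists of commonly known real costs $c(q)$ and values
$v_\theta(q)$. Write $s_{\theta q}=v_\theta(q)-c(q)$. An outcome consists of a
matching $x$ of sellers with buyers and a transfer to each agent. A seller's
payoff is her transfer, less $c(q_i)$ if she sells. A buyer's payoff is his
transfer, plus $v_{\theta_j}(q_i)$ if he obtains seller $i$'s good. Agents
maximize expected payoffs, and all trade takes place at once.

The surplus of a matching is
$W(x\mid\omega)=\sum_{(i,j)\in x}s_{\theta_jq_i}$. The matching is
\emph{efficient} if it attains the maximum surplus $W^*(\omega)$. An outcome is
\emph{admissible} at $\omega$ if its matching is efficient, its transfers sum
to zero, and every payoff is nonnegative.

\subsection{Tallies and implementation}

The \emph{census} $C(\omega)=(n,m)$ gives the number $n_q$ of sellers of each
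quality and the number $m_\theta$ of buyers of each type. The \emph{domain}
$\Domain$ is the nonempty set of censuses that can occur. It is
\emph{unrestricted} if it contains every census with $N$ sellers and $M$
buyers. A \emph{tally} is a map $\phi:\Domain\to\mathcal Z$, which may be
tailored to the environment. Its true value $z$ is announced before anyone
acts. The profiles consistent with that announcement form the set
\[
 \Omega_z=\{\omega\mid C(\omega)\in\Domain,\ \phi(C(\omega))=z\}.
\]

For each $z$, a \emph{mechanism} gives every agent a message set, independent
of her type, and maps message profiles to lotteries over outcomes. Message sets
may be infinite as long as expected payoffs are well defined. At a profile
$\omega\in\Omega_z$, the mechanism induces a game of complete information. A
\emph{strategy} specifies a possibly random message as a function of $z$ and
the agent's own type. Strategies form an \emph{ex post equilibrium} if they
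prescribe a Nash equilibrium of the induced game for every $z$ and every
$\omega\in\Omega_z$.

\begin{definition}
A tally and a mechanism \textbf{weakly implement} efficient trade if some ex
post equilibrium yields an admissible outcome with probability one at every
profile in the domain. They \textbf{fully implement} efficient trade if, in
addition, every pure or mixed Nash equilibrium at every such profile yields an
admissible outcome with probability one.
\end{definition}

Weak implementation is the conclusion of Theorem~1(i) of \citet{Vaccari2026}.
Full implementation retains that conclusion and adds the requirement on all
equilibria that his Appendix~B.7 shows his mechanism can fail. For a given
environment and domain, let $\kw$ and $\kf$ be the least numbers of
announcements with which some mechanism achieves weak and full implementation.
Thus $\kw\leq\kf$.

\section{Analysis}

\subsection{Announcements needed for efficient trade}

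Set
\[
 \Lambda=1+\lfloor K\log_2(KL+1)\rfloor .
\]

\begin{theorem}
\label{thm:main}
Let $N,M,K,L\geq1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item In every environment and on every domain, $\kw\leq K$. A deterministic
direct mechanism with transfers balanced within each pair achieves this bound.
On the unrestricted domain, there is an environment with $\kw=K$.

\item In every environment and on every domain,
\[
 \kf\leq\min\bigl\{\max\{K,L\},\ K\Lambda^K\bigr\}.
\]
A finite mechanism achieves this bound. It runs no deficit at any message
profile, and it uses lotteries, fines, and trades at a loss only out of
equilibrium.

\item Suppose that $L\geq3$, $M\geq2$, and either $K\geq2$ or $M>N$. On the
unrestricted domain, there is an environment with
\[
 \kf\geq\tfrac13\lfloor\log_3(L-2)\rfloor .
\]
\end{enumerate}
\end{theorem}

The proofs for this section are in Appendix~\ref{app:proofs}. Part~(i) uses the
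seller tally
\begin{equation}
 \phi_S(C)=\Bigl(\sum_{k=0}^{K-1}k\,n_{q^k}\Bigr)\bmod K,
 \label{eq:seller}
\end{equation}
which says nothing about buyers. This has a consequence for Appendix~B.2 of
\citet{Vaccari2026}. There, the bound $\max\{K,L\}$ is extended to general
direct mechanisms under the hypothesis that no two censuses differing in one
agent's type can share an announcement. Since $\phi_S$ works in every
environment, that hypothesis never holds on the unrestricted domain when
$L\geq2$.

The bound $K\Lambda^K$ in part~(ii) is the smaller one when $L$ is large
relative to $K$. With a million buyer types, it gives $20$ announcements for
one quality and $3{,}528$ for two. Exposing every lie on the unrestricted
domain would take a million in either case. The next result compares the upper
and lower bounds.

\begin{corollary}
\label{cor:worst}
Let $\overline\kappa^{\mathrm f}$ be the largest value of $\kf$ on the
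unrestricted domain over all environments with given $N,M,K,L$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item If $K\geq L$, or if $M=1$, or if $K=1$ and $M\leq N$, then
$\overline\kappa^{\mathrm f}=K$.
\item If $K=1$ and $M>N$, then $\overline\kappa^{\mathrm f}=\Theta(\log L)$ as
$L\to\infty$.
\item If $K\geq2$ is fixed and $M\geq2$, then
$\log_2\overline\kappa^{\mathrm f}=\Theta(\log\log L)$ as $L\to\infty$.
\end{enumerate}
The implied constants do not depend on $N$ or $M$.
\end{corollary}

\subsection{Price-preserving tallies}
\label{sec:prices}

An agent's \emph{position} describes what she trades. A seller either keeps her
good or sells it. A buyer obtains either nothing or the good of a particular
seller. At prices $p=(p_i)_{i\in\Sellers}$, selling pays $p_i-c(q_i)$, buying
from $i$ pays $v_{\theta_j}(q_i)-p_i$, and not trading pays zero. Let
$U_h(p\mid\omega)\geq0$ be the payoff from agent $h$'s best position.

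We write $(x,p)$ for the outcome in which the matching $x$ is carried out at
prices $p$. It is \emph{competitive} at $\omega$ if it gives every agent a best
position. For any matching $x'$, the payoffs from the agents' positions add up
to its surplus. Hence
\begin{equation}
 W(x'\mid\omega)\leq\sum_hU_h(p\mid\omega),
 \label{eq:weakdual}
\end{equation}
with equality exactly when $(x',p)$ is competitive. In particular, competitive
outcomes are admissible.

\begin{definition}
\label{def:pp}
A tally is \textbf{price-preserving} if a competitive outcome
$(x(\omega),p(\omega))$ can be selected at each profile in the domain so that
the following holds. Whenever two profiles in the same set $\Omega_z$ differ in
the type of exactly one agent, that agent is a buyer and the two selected price
vectors are equal.
\end{definition}

Competitive outcomes always exist \citep{ShapleyShubik1971}. A tally that
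exposes every unilateral lie is therefore price-preserving, since there are no
pairs of profiles to compare. This applies to Vaccari's tally
\begin{equation}
 \Bigl(\sum_k k\,n_{q^k}+\sum_\ell \ell\,m_{\theta^\ell}\Bigr)
 \bmod\max\{K,L\},
 \label{eq:modular}
\end{equation}
because one lie changes the sum by a nonzero amount smaller in absolute value
than the modulus. For large $L$, much coarser tallies also qualify.

\begin{proposition}
\label{prop:tally}
In every environment and on every domain, there is a price-preserving tally
with at most $K\Lambda^K$ announcements.
\end{proposition}

To construct it, fix a census $C=(n,m)$ and let
$\Qualities_n=\{q\mid n_q>0\}$. A vector of premia
$\rho\in\mathbb R_+^{\Qualities_n}$ defines prices $p_i=c(q_i)+\rho_{q_i}$. At
these prices, the right-hand side of \eqref{eq:weakdual} is the \emph{dual
function}
\[
 D_C(\rho)=\sum_{q\in\Qualities_n}n_q\rho_q+\sum_\theta m_\theta g_\theta(\rho),
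 \qquad
 g_\theta(\rho)=\max\Bigl\{0,\max_{q\in\Qualities_n}(s_{\theta q}-\rho_q)\Bigr\}.
\]
We use one classical result, which holds for any real surpluses
(\citealp{Demange1982,Leonard1983}; see also
\citealp[Chapter~8]{RothSotomayor1990}). Let $W^*_{-q}$ be the maximum surplus
after one seller of quality $q$ is removed. Then the sellers' marginal
contributions attain the bound in \eqref{eq:weakdual}:
\begin{equation}
 D_C(\rho^*)=W^*\qquad\text{for }\rho^*_q=W^*-W^*_{-q}.
 \label{eq:marginal}
\end{equation}

Let $P(C)$ be the set of minimizers of $D_C$. By \eqref{eq:weakdual} and
\eqref{eq:marginal}, these are exactly the premia at which any given efficient
matching is competitive. For $J\subsetneq\Qualities_n$ and
$\bar\rho\in\mathbb R_+^J$, let $P(C\mid\bar\rho)$ consist of the vectors in
$P(C)$ that agree with $\bar\rho$ on $J$. The set $J$ may be empty.

\begin{lemma}
\label{lem:common}
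Suppose that $C$ and $C'$ differ in the type of one buyer. If
$P(C\mid\bar\rho)$ and $P(C'\mid\bar\rho)$ are both nonempty, they intersect.
\end{lemma}

\begin{lemma}
\label{lem:grid}
Fix $n$, $J$, $\bar\rho$, and $q\in\Qualities_n\setminus J$. There is a set $A$
of at most $(KL+1)^K$ real numbers, independent of $m$, such that every
nonempty set $P((n,m)\mid\bar\rho)$ contains a vector with $\rho_q\in A$.
\end{lemma}

Number the points of $A$ as $1,2,\ldots$ in increasing order. The \emph{level}
of a point is the exponent of the largest power of two that divides its number.
Levels lie in $\{0,\ldots,\Lambda-1\}$. Between two odd multiples of
$2^\lambda$ there is an even multiple, so between two points of equal level
there is a point of higher level. Any interval that meets $A$ therefore
contains a unique point of $A$ of highest level.

Now choose the premia one at a time, taking the qualities in $\Qualities_n$ in
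the order of their indices. Suppose that $\bar\rho$ has been chosen and that
$q$ is next. The values taken by $\rho_q$ on the convex set $P(C\mid\bar\rho)$
form an interval, which meets $A$ by Lemma~\ref{lem:grid}. Choose its point of
highest level, and call that level $\lambda_q(C)$. The procedure ends with a
vector $\rho(C)\in P(C)$. Put $\lambda_q(C)=0$ for absent qualities, and
announce
\begin{equation}
 \phi(C)=\bigl(\phi_S(C),\,(\lambda_q(C))_{q\in\Qualities}\bigr).
 \label{eq:levels}
\end{equation}

The announcement gives the level of each premium and withholds its value. By
Lemma~\ref{lem:common}, a buyer's lie replaces the relevant interval by one
that overlaps it. Overlapping intervals cannot select different points of the
same level. A lie that moves a price must therefore change the announcement.

\subsection{Objections and full implementation}
\label{sec:mechanism}

Fix a price-preserving tally, its selected outcomes, and an announcement $z$.
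The \emph{valuation} $e_h(\omega)$ of agent $h$ lists her payoff before
transfers from each position in which she trades. It is the number $-c(q_i)$
for seller $i$ and the vector $(v_{\theta_j}(q_i))_{i\in\Sellers}$ for buyer
$j$. Let $E_h$ be the finite set of possible valuations of $h$. Distinct
profiles can give every agent the same valuation. Choose
$R_z\subseteq\Omega_z$ to contain exactly one profile for each list
$e(\omega)=(e_h(\omega))_h$ that occurs in $\Omega_z$. Let $Y$ be a finite
nonempty set containing a number strictly between any two distinct entries of
possible valuations.

Call seller~1 the \emph{referee} and buyer~1 the \emph{deputy}. They are
ordinary strategic participants and hold no evidence. Given positive constants
$\varepsilon$, $\eta$, and $F$, the \emph{objection mechanism} works as
follows.

\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=2em]
\item All messages are sent simultaneously. Each agent $h$ sends a type
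\emph{report} $\hat\omega_h$, a \emph{declaration} $a_h\in E_h$, and a
\emph{plan}. For each profile in $\Omega_z$, the plan either names one of her
positions or is silent. The deputy may add a \emph{guess} of the referee's
valuation. The referee may add a \emph{proposal} $\pi\in R_z$.

\item The reports are \emph{rejected} if $\hat\omega\notin\Omega_z$. Agent $h$
\emph{objects} if $\hat\omega\in\Omega_z$ and her plan names a position at
$\hat\omega$. An agent $h$ other than the referee is \emph{contradicted} if
there is a proposal $\pi$ and $\pi_h\neq\hat\omega_h$. There is a
\emph{dispute} if any of these events occurs.

\item If there is no dispute, the outcome is
$(x(\hat\omega),p(\hat\omega))$.

\item In a dispute, the mechanism runs the \emph{provisional lottery} with
probability $1-\varepsilon$ and the \emph{test} with probability $\varepsilon$.
\begin{enumerate}[label=\textup{(\alph*)}]
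\item The provisional lottery gives no trade if the reports are rejected.
Otherwise, it draws one agent uniformly. If she does not object, the outcome is
$(x(\hat\omega),p(\hat\omega))$. If she objects, she takes the position she
named at prices $p(\hat\omega)$, and no other trade occurs.
\item The test draws uniformly an agent $h$, one of her trading positions $o$,
and a number $y\in Y$. If $a_h(o)>y$, she takes position $o$ and pays $y$,
which may be negative, to her trading partner. No other trade occurs.
\end{enumerate}
A seller who sells through her own objection or her own test sells to buyer~1.

\item A proposal $\pi$ is \emph{confirmed} if the deputy has guessed the
referee's valuation at $\pi$, and $a_h=e_h(\pi)$ for every agent $h$ other than
the referee. In a dispute, the following payments are also made.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every agent is fined $\eta$, and every objector a further $\eta$.
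\item Every contradicted agent is fined $F$. The referee is fined $F$ if the
reports are rejected.
\item The deputy is fined $\eta$ unless he has made a guess equal to the
referee's declaration.
\item The referee is fined $2\eta$ unless she has made a confirmed proposal.
She receives a bonus of $2\eta$ if she has made a confirmed proposal and
someone is contradicted.
\end{enumerate}
\end{enumerate}

\begin{proposition}
\label{prop:full}
For every price-preserving tally, there are $\varepsilon,\eta,F>0$ such that
the objection mechanism runs no deficit at any message profile and has the
following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item Truthful reports, with silent plans, arbitrary fixed declarations, no
guess, and no proposal, form an ex post equilibrium.
\item At every profile in the domain, every pure or mixed Nash equilibrium
yields, with probability one, no dispute and an outcome that is competitive at
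that profile.
\end{enumerate}
\end{proposition}

Price preservation gives part~(i). A lie cannot improve the prices that an
agent faces, and at the true prices she has nothing to object to. For
part~(ii), an outcome that is not competitive always draws an objection, so the
task is to exclude equilibria with disputes. The prospect of a test makes
declarations truthful. The referee then wants to propose the profile that
matches the true valuations, the large fine brings the reports into line with
it, and no cause for a dispute is left. The deputy's guess prevents the referee
from earning her bonus by misdescribing herself.

Mixed equilibria pose a further difficulty. An agent might face a dispute after
only some of her messages, so that the test fails to discipline the others.
Price preservation resolves this as well. Because she cannot move prices, an
equilibrium message that never meets a dispute would be strictly better than
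one that sometimes does, unless she is the referee.

\subsection{Why full implementation needs information about buyers}
\label{sec:lower}

Assume the conditions of Theorem~\ref{thm:main}(iii), and take the unrestricted
domain. Let $c(q^0)=0$ and $v_{\theta^\ell}(q^0)=\ell$. Every other quality has
cost one and value zero.

Fix the sellers' qualities so that the number $u$ of goods of quality $q^0$
satisfies $1\leq u<M$. One can take $u=1$ if $K\geq2$, and $u=N$ otherwise.
Among buyers $3,\ldots,M$, give $u-1$ the type $\theta^{L-1}$ and the rest the
type $\theta^0$. For distinct $a,b\in\{1,\ldots,L-2\}$, let $\omega(a,b)$ be
the profile in which buyer~1 has type $\theta^a$ and buyer~2 has type
$\theta^b$. Efficiency requires that the higher of these two buyers obtain a
good of quality $q^0$ and that the lower obtain nothing. The profiles
$\omega(a,b)$ and $\omega(b,a)$ have the same census, so a tally attaches one
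announcement to each unordered pair $\{a,b\}$.

\begin{lemma}
\label{lem:pattern}
If a tally permits full implementation in this environment, there are no
integers $1\leq\ell_1<\cdots<\ell_6\leq L-2$ such that the four pairs
\[
 \{\ell_1,\ell_6\},\qquad\{\ell_1,\ell_2\},\qquad
 \{\ell_5,\ell_6\},\qquad\{\ell_3,\ell_4\}
\]
receive the same announcement.
\end{lemma}

Suppose that the true values are $\ell_3$ and $\ell_4$, but the buyers behave
as if they were $\ell_6$ and $\ell_1$. Any offer that tempts the winner to give
way would also tempt a winner of value $\ell_2$. Any offer that tempts the
loser to step in would also tempt a loser of value $\ell_5$. If the announcement
excludes neither of these types, the ex post equilibrium rules out both offers,
and the wrong buyer keeps the good. A counting argument shows that avoiding the
pattern takes at least logarithmically many announcements.

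\section{Discussion and extensions}

Full implementation here concerns the Nash equilibria of the game at each type
profile, as it does in \citet{Vaccari2026}. It thus covers every ex post
equilibrium too. The truthful equilibrium requires no knowledge of other
agents' types and is a Bayesian equilibrium under any prior. We make no claim
about the other Bayesian equilibria that a particular prior may admit.

The objection mechanism also asks more of the institution than the cancellation
of trade does. The institution must be able to collect fines and to enforce
trades that one party dislikes. Individual rationality and exact budget balance
hold in every equilibrium, but not after every message profile. The mechanism
for Theorem~\ref{thm:main}(i) needs no lotteries or fines.

One quantitative question remains open. For fixed $K\geq2$ and $M\geq2$, the
worst-case number of announcements for full implementation lies between orders
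$\log L$ and $(\log L)^K$. This determines the order of the number of bits, but
not the exponent of the logarithm.

The division of labor between the tally and prices also helps against
coalitions. Appendix~\ref{app:coalitions} considers joint deviations by at most
$r$ agents, without side payments, that make every member strictly better off.
If the institution may keep a surplus, the exact worst-case number of
announcements needed for an efficient equilibrium immune to such deviations is
$\min\{r,N,M\}(K-1)+1$. That result does not assert full implementation.

\section{Conclusion}

An efficient ex post equilibrium needs a certificate about sellers only, and
$K$ announcements are the exact worst-case requirement. Excluding inefficient
Nash equilibria can require information about buyers as well. It is enough for
that information to keep any one buyer from moving competitive prices. For a
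fixed number of qualities, a certificate of $O(\log\log L)$ bits does so,
whatever the size of the market.

\newpage
\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Weak implementation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Announce $z=\phi_S(C)$ and ask for type reports. If
$\hat\omega\notin\Omega_z$, there is no trade and no transfer. Otherwise, carry
out a matching that is efficient at $\hat\omega$. A buyer $j$ who is matched
with seller $i$ pays her
\begin{equation}
 c(\hat q_i)+W_{-j}-W_{-i,-j},
 \label{eq:vickrey}
\end{equation}
where $W_{-j}$ is the maximum reported surplus without buyer $j$, and
$W_{-i,-j}$ is the maximum without seller $i$ and buyer $j$. Neither number
depends on $j$'s report.

Suppose that reports are truthful. A matched seller earns
$W_{-j}-W_{-i,-j}\geq0$, and an unmatched seller earns zero. If $j$ is matched
with $i$, then $W^*=s_{\theta_jq_i}+W_{-i,-j}$, so he earns
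$W^*-W_{-j}\geq0$. If he is unmatched, then $W^*=W_{-j}$ and the same formula
holds. The outcome is admissible.

A seller who lies alone changes the sum in \eqref{eq:seller} by a nonzero
amount of absolute value less than $K$. Trade is cancelled and she earns zero.
A buyer who lies alone earns either zero or, for some $i$,
\[
 s_{\theta_jq_i}+W_{-i,-j}-W_{-j}\leq W^*-W_{-j}.
\]
Thus truthful reporting is an ex post equilibrium, and $\kw\leq K$.

For the lower bound, consider the environment
\begin{equation}
 c(q^k)=k,\qquad
 v_{\theta^\ell}(q^k)=k+\frac{(k+1)(\ell+1)}{2NKL}.
 \label{eq:lemons}
\end{equation}
Here $W^*\leq1/2$ at every profile, so nobody earns more than $1/2$ in an
admissible outcome. Fix the buyers' types. Let $\omega^k$ be the profile in
which seller~1 has quality $q^k$ and all other sellers have quality $q^0$.
Every buyer's surplus is positive and strictly increasing in quality. Hence,
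for $k\geq1$, seller~1 sells in every admissible outcome at $\omega^k$ and
receives at least $k$.

Suppose that $\omega^{k'}$ and $\omega^k$ share an announcement, with $k'<k$.
At $\omega^{k'}$, seller~1 can follow the equilibrium strategy of quality
$q^k$. This reproduces the equilibrium outcome at $\omega^k$ and earns her at
least $k-k'\geq1$, a contradiction. The $K$ profiles therefore need distinct
announcements.
\end{proof}

\subsection{Price-preserving tallies}

\begin{proof}[Proof of Lemma~\ref{lem:common}]
Hold the coordinates in $J$ fixed at $\bar\rho$, and regard all functions as
functions of the coordinates in $J'=\Qualities_n\setminus J$. Let $w_\theta$ be
the largest of zero and the numbers $s_{\theta q}-\bar\rho_q$ for $q\in J$.
Then
\begin{equation}
 g_\theta(\rho)=w_\theta+
 \max\Bigl\{0,\max_{q\in J'}(s_{\theta q}-w_\theta-\rho_q)\Bigr\}.
 \label{eq:reduced}
\end{equation}

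Form an auxiliary market from the sellers with qualities in $J'$ and the $M-1$
buyers common to $C$ and $C'$, with surpluses $s_{\theta q}-w_\theta$. Let $G$
be its dual function, $V$ its maximum surplus, and $V_{-q}$ its maximum surplus
without one seller of quality $q$. By \eqref{eq:reduced}, each of $D_C$ and
$D_{C'}$ equals a constant plus $G+g_\theta$, where $\theta$ is the type of the
remaining buyer in that census.

Put $\rho^*_q=V-V_{-q}\geq0$. Equation~\eqref{eq:marginal}, applied to the
auxiliary market, gives $G(\rho^*)=V$. This is also true if $M=1$, when
$V=0$ and $\rho^*=0$. For any $\rho\geq0$, inequality~\eqref{eq:weakdual} gives
$G(\rho)\geq V$. Summing best payoffs over all agents except one seller of
quality $q$ likewise gives $G(\rho)-\rho_q\geq V_{-q}$. Consequently, for every
$\theta$,
\[
 G(\rho)-G(\rho^*)
 \geq\max\Bigl\{0,\max_{q\in J'}(\rho_q-\rho^*_q)\Bigr\}
 \geq g_\theta(\rho^*)-g_\theta(\rho),
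\]
where the second inequality follows from \eqref{eq:reduced}. Thus $\rho^*$
minimizes $G+g_\theta$ for every $\theta$ at once.

It follows that $(\bar\rho,\rho^*)$ minimizes both $D_C$ and $D_{C'}$ among
vectors that agree with $\bar\rho$ on $J$. By hypothesis, those vectors include
an unconstrained minimizer of each function over
$\mathbb R_+^{\Qualities_n}$. Hence $(\bar\rho,\rho^*)$ belongs to both $P(C)$
and $P(C')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $\varnothing$ stand for no good, with
$\rho_\varnothing=s_{\theta\varnothing}=0$. Call the elements of
$\Qualities_n\cup\{\varnothing\}$ nodes, and extend $\bar\rho$ by zero to the
nodes outside $J$. Let $A$ consist of the numbers
\begin{equation}
 \bar\rho_{b_d}+\sum_{t=1}^d
 \bigl(s_{\vartheta_tb_{t-1}}-s_{\vartheta_tb_t}\bigr),
 \label{eq:path}
\end{equation}
where $q=b_0,b_1,\ldots,b_d$ are distinct nodes, $0\leq d\leq K$, and
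$\vartheta_1,\ldots,\vartheta_d\in\Theta$. This set does not depend on $m$, and
$|A|\leq\sum_{d=0}^K(KL)^d\leq(KL+1)^K$.

Fix $C=(n,m)$ and an efficient matching at a profile with that census. A vector
$\rho\geq0$ lies in $P(C)$ exactly when this matching is competitive. That
means, first, that $\rho_b=0$ whenever a good of quality $b$ is unsold. It
means, second, that
\begin{equation}
 \rho_b-\rho_{b'}\leq s_{\theta b}-s_{\theta b'}
 \label{eq:difference}
\end{equation}
whenever a buyer of type $\theta$ is assigned node $b$ and $b'$ is another
node. Also $n_b\rho_b\leq W^*$ on $P(C)$. Thus $P(C\mid\bar\rho)$, if nonempty,
is a polytope. Let $\rho$ be one of its vertices.

Join nodes $b$ and $b'$ by an edge if \eqref{eq:difference} holds with equality
for some $\theta$. Call a node $b$ \emph{anchored} if $b\in J$ or $\rho_b=0$.
Then $\varnothing$ is anchored, and $\rho_b=\bar\rho_b$ at every anchored node.

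Suppose that the component of $q$ contains no anchored node. Add the same small
number, of either sign, to all coordinates in that component. Constraints
\eqref{eq:difference} within the component are unaffected, those that cross its
boundary are slack, and no fixed or zero coordinate moves. Both perturbed
vectors lie in $P(C\mid\bar\rho)$, which is impossible at a vertex. So a simple
path joins $q$ to an anchored node. Summing the equalities along it expresses
$\rho_q$ in the form \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tally}]
The tally \eqref{eq:levels} takes at most $K\Lambda^K$ values. At each profile,
select an efficient matching and the prices given by $\rho(C)$. This outcome is
competitive because $\rho(C)\in P(C)$.

Consider two profiles with the same announcement that differ in one agent's
type. That agent is a buyer, since a change in one seller's quality changes
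$\phi_S$. Let $C$ and $C'$ be the two censuses. We show, one coordinate at a
time, that $\rho(C)=\rho(C')$.

Suppose that both procedures have chosen the same $\bar\rho$ so far and that
$q$ is next. They use the same set $A$, because $A$ does not depend on the
buyer counts. Both $P(C\mid\bar\rho)$ and $P(C'\mid\bar\rho)$ are nonempty by
construction. By Lemma~\ref{lem:common}, the two intervals of possible values
of $\rho_q$ intersect, so their union is an interval. The two chosen points
have the same level, since the announcements agree. If they were distinct, a
point of $A$ of higher level would lie between them. It would belong to one of
the two intervals, contrary to the choice made in that interval. The chosen
points therefore coincide.

The two profiles have the same premia and the same seller qualities, and hence
the same prices.
\end{proof}

\subsection{The objection mechanism}

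\begin{proof}[Proof of Proposition~\ref{prop:full}]
There are finitely many profiles, selected price vectors, and test outcomes.
Let $B>0$ bound the absolute value of every agent's payoff, at every true
profile, from any position at selected prices and from any test outcome. Let
$\Delta>0$ be no larger than any positive difference between the payoffs from
two positions of one agent, at any true profile and any selected price vector.
Set
\[
 \eta=\frac{\Delta}{6(N+M)},\qquad
 \varepsilon=\min\Bigl\{\frac12,\frac{\eta}{4B}\Bigr\},\qquad
 F=2B+7\eta .
\]
All trades are balanced. The bonus is paid only when someone is fined
$F>2\eta$, so there is never a deficit.

Fix $z$ and the true profile $\omega\in\Omega_z$. Given the messages, let $T_h$
be agent $h$'s expected true payoff from the provisional lottery. It is defined
whether or not there is a dispute, and it depends only on reports and plans. We
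use three observations.
\begin{enumerate}[label=\textup{(O\arabic*)},leftmargin=3em]
\item Without a dispute, $h$ earns $T_h$. In a dispute, her expected payoff
before fines and bonus is within $2\varepsilon B\leq\eta/2$ of $T_h$. Since she
is fined at least $\eta$, she then earns strictly less than $T_h$ unless she
receives the bonus.

\item Suppose that $\hat\omega\in\Omega_z$ and that the other agents report
$\hat\omega_{-h}$. Then $T_h\leq U_h(p(\hat\omega)\mid\omega)$, whatever $h$
reports and whatever the plans are. Indeed, if her report leads to rejection,
then $T_h=0$. Otherwise the prices are $p(\hat\omega)$ by
Definition~\ref{def:pp}, and each realization of the lottery gives her some
position at those prices.

\item Apart from the fine $F$, every payoff lies in $[-B-4\eta,\,B+2\eta]$, an
interval of length less than $F$.
\end{enumerate}

\emph{Part (i).} Under the stated messages there is no dispute, and $h$ earns
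$U_h(p(\omega)\mid\omega)$. A confirmed proposal needs both a proposal and a
guess, so no unilateral deviation earns the bonus. By (O1) and (O2), no
deviation pays more than $U_h(p(\omega)\mid\omega)$.

\emph{Part (ii).} Fix a Nash equilibrium at $\omega$, possibly mixed. Say that
a message is \emph{used} if it has positive probability. Every used message is
a best response, and the agents randomize independently.

\medskip\noindent
\emph{Step 1. At any profile of used messages with $\hat\omega\in\Omega_z$, an
agent objects if and only if her position in $x(\hat\omega)$ is not a best
position for her at prices $p(\hat\omega)$.}

Changing her plan at $\hat\omega$ matters only when the reports equal
$\hat\omega$, an event that has positive probability given her message. The
change does not affect rejection, contradiction, confirmation, or the test. In
particular, it does not affect the fine $F$ or the bonus.

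Suppose that her position is not best and her plan is silent. Naming a best
position raises $T_h$ by at least $\Delta/(N+M)=6\eta$, regardless of the other
plans. By (O1), her payoff before fines and bonus rises by at least $5\eta$.
Her fines rise by at most $4\eta$. The change is profitable, a contradiction.

Suppose next that her position is best and she objects. Silence weakly raises
$T_h$. If a dispute remains, her payoff before fines and bonus weakly rises and
she saves $\eta$. If no dispute remains, then nobody is contradicted, so she
had no bonus and gains strictly by (O1). This is again a contradiction.

\medskip
If disputes have probability zero, Step~1 shows that the outcome is competitive
at $\omega$ with probability one, as required. Assume from now on that a
dispute has positive probability. We derive a contradiction. Call a used
message \emph{exposed} if a dispute has positive probability conditional on it.
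Each agent has at least one exposed message.

\medskip\noindent
\emph{Step 2. Every used message of an agent other than the referee is
exposed.}

Suppose that such an agent $h$ uses a message that is not exposed, and let
$\hat\omega_h$ be its report. Against any used messages of the others, the
reports $\hat\omega$ are accepted and there is no dispute. By Step~1, she earns
$U_h(p(\hat\omega)\mid\omega)$. By (O1) and (O2), any other message earns at
most this amount against the same messages of the others, and strictly less
when it leads to a dispute. Her exposed messages are then not best responses, a
contradiction.

\medskip\noindent
\emph{Step 3. With probability one, all agents other than the referee declare
their true valuations, and the deputy guesses the referee's true valuation.}

An agent's declaration has no effect on whether there is a dispute, or on her
own fines and bonus. It affects her payoff only when the test draws her. The
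true declaration is optimal for every draw $(o,y)$. A false declaration differs
from the truth at some position $o$, and is strictly worse when $y$ lies
strictly between the true and declared entries. Thus every exposed message,
including one of the referee's, contains a true declaration. Step~2 gives the
first claim.

Whenever used messages lead to a dispute, the referee's message is exposed, so
her declaration is true. The deputy's guess does not affect whether there is a
dispute, and it affects his payoff only through fine~5(c). All of his used
messages are exposed, so each contains the true guess.

\medskip
Let $\omega^\circ$ be the member of $R_z$ with $e(\omega^\circ)=e(\omega)$. By
Step~3, against used messages of the other agents, a proposal is confirmed if
and only if it equals $\omega^\circ$.

\medskip\noindent
\emph{Step 4. Every exposed message of the referee proposes $\omega^\circ$.
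Every other agent $h$ reports $\omega^\circ_h$ with probability one.}

Suppose that the referee uses a message with no proposal or with a proposal
other than $\omega^\circ$. Let her propose $\omega^\circ$ instead and change
nothing else. Let $\beta$ be her payoff from the provisional lottery, less any
fine for objecting and any fine for rejection. The change does not affect
$\beta$. Fix used messages of the others. By (O1), there are three cases.
\begin{itemize}[leftmargin=2em]
\item The original message leads to a dispute. It pays at most
$\beta+\eta/2-3\eta$. The new message pays at least $\beta-\eta/2-\eta$, which
is strictly more.
\item The original message leads to no dispute, and $\omega^\circ$ contradicts
someone. The original message pays $\beta$. The new one earns the bonus and
pays at least $\beta-\eta/2-\eta+2\eta>\beta$.
\item The original message leads to no dispute, and $\omega^\circ$ contradicts
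nobody. Both messages pay $\beta$.
\end{itemize}
Since the original message is a best response, the third case has probability
one. So this message is not exposed, and every other agent $h$ reports
$\omega^\circ_h$ with probability one.

It remains to consider the possibility that all of the referee's used messages
propose $\omega^\circ$. Any other agent $h$ then pays $F$ for sure if she
reports anything but $\omega^\circ_h$, and never pays it if she reports
$\omega^\circ_h$. By (O3), she reports $\omega^\circ_h$.

\medskip\noindent
\emph{Step 5. There is no dispute.}

Given Step~4, the reports are accepted if the referee reports her type in
$\omega^\circ$. She is a seller, so by Definition~\ref{def:pp} any other report
leads to rejection and costs her $F$. By (O3), $\hat\omega=\omega^\circ$ with
probability one. Since $e(\omega^\circ)=e(\omega)$, the outcome
$(x(\omega^\circ),p(\omega^\circ))$ is competitive at $\omega$. By Step~1,
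nobody objects. An exposed message of the referee proposes $\omega^\circ$ and
therefore contradicts nobody. Such a message never leads to a dispute, which
contradicts its being exposed. Disputes must have probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The tallies \eqref{eq:modular} and \eqref{eq:levels} are both price-preserving.
Apply Proposition~\ref{prop:full} to the one with fewer announcements. The
message sets are finite, lotteries and fines occur only in disputes, and
competitive outcomes are admissible.
\end{proof}

\subsection{The lower bound for full implementation}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
Suppose that the four pairs receive the announcement $z$. Take an ex post
equilibrium with admissible outcomes, and let $\sigma$ be the possibly mixed
message profile that it prescribes at $\omega(\ell_6,\ell_1)$. We show that
$\sigma$ is also a Nash equilibrium at $\omega(\ell_3,\ell_4)$, where the
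announcement is again $z$.

The sellers and buyers $3,\ldots,M$ have the same payoff functions at these two
profiles, so they are best responding. For buyer~1 or buyer~2, any message
played against the others' part of $\sigma$ yields a probability
$\alpha\in[0,1]$ of obtaining quality $q^0$ and an expected transfer $\tau$. It
pays type $\theta^\ell$ the amount $\alpha\ell+\tau$.

In the ex post equilibrium, buyer~1 faces the same behavior at
$\omega(\ell_2,\ell_1)$ as at $\omega(\ell_6,\ell_1)$, because the announcement
and the other agents' types are the same. At both profiles he obtains quality
$q^0$ for sure. Neither type wants to imitate the other, so both receive the
same expected transfer $\tau_1$. Optimality for value $\ell_2$ gives
$\tau-\tau_1\leq(1-\alpha)\ell_2$ for every deviation. Hence
$\tau-\tau_1\leq(1-\alpha)\ell_3$, and no deviation is profitable with value
$\ell_3$.

Likewise, buyer~2 faces the same behavior at $\omega(\ell_6,\ell_5)$ as at
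$\omega(\ell_6,\ell_1)$. He obtains nothing at either profile, so both types
receive the same expected transfer $\tau_2$. Optimality for value $\ell_5$
gives $\alpha\ell_5+\tau\leq\tau_2$ for every deviation. Hence
$\alpha\ell_4+\tau\leq\tau_2$, and no deviation is profitable with value
$\ell_4$.

Thus $\sigma$ is a Nash equilibrium at $\omega(\ell_3,\ell_4)$. It gives a good
of quality $q^0$ to buyer~1 and nothing to buyer~2, which is inefficient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Take a tally that permits full implementation in the environment of
Section~\ref{sec:lower}. For a nonempty interval of integers
$I\subseteq\{1,\ldots,L-2\}$, let $Z(I)$ be the set of announcements attached
to pairs in $I$. Let $Z^+(b,I)$ be the set attached to pairs in $I$ whose
smaller member is $b$, and $Z^-(a,I)$ the set attached to pairs in $I$ whose
larger member is $a$. Define
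\[
 \Phi(I)=|Z(I)|+\max_{b\in I}|Z^+(b,I)|+\max_{a\in I}|Z^-(a,I)| .
\]
None of the three terms increases when $I$ is replaced by a subinterval, and
$0\leq\Phi(I)\leq3|\mathcal Z|$.

Let $|I|=3^d$ with $d\geq1$, and split $I$ into consecutive thirds
$I_1<I_2<I_3$. We claim that $\Phi(I_t)\leq\Phi(I)-1$ for some $t$.

If $Z^+(b,I_1)\neq Z^+(b,I)$ for every $b\in I_1$, the second term is smaller
for $I_1$ than for $I$. If $Z^-(a,I_3)\neq Z^-(a,I)$ for every $a\in I_3$, the
third term is smaller for $I_3$ than for $I$. Otherwise, there are
$\ell_1\in I_1$ and $\ell_6\in I_3$ with
\[
 Z^+(\ell_1,I_1)=Z^+(\ell_1,I),\qquad Z^-(\ell_6,I_3)=Z^-(\ell_6,I).
\]
Let $z$ be the announcement attached to $\{\ell_1,\ell_6\}$. These equalities
show that $z$ is also attached to a pair $\{\ell_1,\ell_2\}\subseteq I_1$ with
$\ell_1<\ell_2$, and to a pair $\{\ell_5,\ell_6\}\subseteq I_3$ with
$\ell_5<\ell_6$. By Lemma~\ref{lem:pattern}, $z\notin Z(I_2)$. The first term
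is then smaller for $I_2$ than for $I$, and the claim follows.

By induction, $\Phi(I)\geq d$ whenever $|I|=3^d$. Taking
$d=\lfloor\log_3(L-2)\rfloor$ gives $3|\mathcal Z|\geq d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Theorem~\ref{thm:main}(i) gives $\overline\kappa^{\mathrm f}\geq K$. If
$K\geq L$, Theorem~\ref{thm:main}(ii) gives equality. If $M=1$, or if $K=1$ and
$M\leq N$, set $p_i=c(q_i)$. Sellers are then indifferent about selling, and
all buyers can be given a best position at once. These prices do not depend on
buyer types, so $\phi_S$ is price-preserving. Proposition~\ref{prop:full} again
gives equality. The remaining claims follow from parts~(ii) and~(iii) of
Theorem~\ref{thm:main}, since $K\Lambda^K=O((\log L)^K)$ for fixed $K$.
\end{proof}

\section{Extensions}

\subsection{Coalitions}
\label{app:coalitions}

Call a pure-strategy ex post equilibrium \emph{$r$-strong} if, at every profile
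in the domain, no group of at most $r$ agents has a joint change of pure
messages that makes each member strictly better off. Side payments are not
allowed. Appendix~B.3 of \citet{Vaccari2026} detects every census-changing
deviation by such a group with at most $(r+1)^{K+L-2}$ announcements, and
leaves open how many are needed for deterrence. The next result answers that
question for strict gains when the institution may retain money. Its tally
exploits the fact that profitable lies all point in one direction, as do codes
that detect one-directional errors \citep{Berger1961,Borden1982}.

\begin{proposition}
Let $r\geq1$ and $d=\min\{r,N,M\}$. In every environment and on every domain,
$d(K-1)+1$ announcements suffice for an $r$-strong ex post equilibrium with an
efficient matching, nonnegative payoffs, and transfers that sum to at most
zero. In environment \eqref{eq:lemons} on the unrestricted domain, no mechanism
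achieves this with fewer announcements.
\end{proposition}

\begin{proof}
Index the qualities so that costs are nondecreasing, and announce
$\sum_kk\,n_{q^k}$ modulo $d(K-1)+1$. Use the mechanism from the proof of
Theorem~\ref{thm:main}(i), with one change. A matched buyer still pays
\eqref{eq:vickrey}, but his seller receives only $c(\hat q_i)$, and the
institution keeps the nonnegative difference. Truthful sellers earn zero.

Suppose that a deviation benefits every member of a group of at most $r$
agents. Each seller in the group must sell and must overstate her cost, and
hence her index. There are at most $d$ such sellers. If there is at least one,
the sum of reported indices rises by an amount between $1$ and $d(K-1)$. Trade
is then cancelled, a contradiction. So the group consists of buyers. With
truthful sellers, the payments \eqref{eq:vickrey} are the minimum competitive
prices subject to reserve prices $c(q_i)$ \citep{Leonard1983}. Under that
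pricing rule, no set of buyers can all gain strictly by misreporting
\citep{DemangeGale1985}. Cancellation does not benefit them either. Truthful
reporting is therefore $r$-strong.

For the lower bound, fix the buyers' types in environment \eqref{eq:lemons}.
Start with all sellers at quality $q^0$. Raise the qualities of sellers
$1,\ldots,d$, one seller and one step at a time, until all reach $q^{K-1}$.
This gives $d(K-1)+1$ profiles. At each of them, at most $d\leq M$ sellers have
a quality above $q^0$. Each of these sellers sells in every efficient matching.
Otherwise, some buyer would hold either nothing or quality $q^0$, and giving
him her good would raise the surplus.

Suppose that two of these profiles share an announcement. At the earlier one,
let the sellers whose qualities differ send the messages of their later
qualities. There are at most $d\leq r$ of them. Each sells, receives at least
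her later cost, and so earns at least one. Her equilibrium payoff is at most
$W^*\leq1/2$. The equilibrium is thus not $r$-strong.
\end{proof}

\clearpage
\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem[Abreu and Matsushima(1992)]{AbreuMatsushima1992}
Abreu, D. and H.~Matsushima (1992). Virtual implementation in iteratively
undominated strategies: Complete information. \emph{Econometrica} 60,
993--1008.

\bibitem[Becker et~al.(1964)]{BDM1964}
Becker, G.~M., M.~H. DeGroot, and J.~Marschak (1964). Measuring utility by a
single-response sequential method. \emph{Behavioral Science} 9, 226--232.

\bibitem[Berger(1961)]{Berger1961}
Berger, J.~M. (1961). A note on error detection codes for asymmetric channels.
\emph{Information and Control} 4, 68--73.

\bibitem[Borden(1982)]{Borden1982}
Borden, J.~M. (1982). Optimal asymmetric error detecting codes.
\emph{Information and Control} 53, 66--73.

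\bibitem[Boukouras and Koufopoulos(2017)]{BoukourasKoufopoulos2017}
Boukouras, A. and K.~Koufopoulos (2017). Efficient allocations in economies
with asymmetric information when the realized frequency of types is common
knowledge. \emph{Economic Theory} 64, 75--98.

\bibitem[Chen et~al.(2022)]{Chen2022}
Chen, Y.-C., T.~Kunimoto, Y.~Sun, and S.~Xiong (2022). Maskin meets Abreu and
Matsushima. \emph{Theoretical Economics} 17, 1683--1717.

\bibitem[Cohen et~al.(2003)]{Cohen2003}
Cohen, E., E.~Halperin, H.~Kaplan, and U.~Zwick (2003). Reachability and
distance queries via 2-hop labels. \emph{SIAM Journal on Computing} 32,
1338--1355.

\bibitem[Cummings et~al.(2016)]{Cummings2016}
Cummings, R., K.~Ligett, J.~Radhakrishnan, A.~Roth, and Z.~S. Wu (2016).
Coordination complexity: Small information coordinating large populations. In
\emph{Innovations in Theoretical Computer Science}. arXiv:1508.03735.

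\bibitem[Demange(1982)]{Demange1982}
Demange, G. (1982). Strategyproofness in the assignment market game. Working
paper, Laboratoire d'\'Econom\'etrie, \'Ecole Polytechnique.

\bibitem[Demange and Gale(1985)]{DemangeGale1985}
Demange, G. and D.~Gale (1985). The strategy structure of two-sided matching
markets. \emph{Econometrica} 53, 873--888.

\bibitem[D\"utting et~al.(2021)]{Dutting2021}
D\"utting, P., F.~Fusco, P.~Lazos, S.~Leonardi, and R.~Reiffenh\"auser (2021).
Efficient two-sided markets with limited information. In \emph{ACM Symposium on
Theory of Computing}. arXiv:2003.07503.

\bibitem[Iyer et~al.(1988)]{Iyer1988}
Iyer, A.~V., H.~D. Ratliff, and G.~Vijayan (1988). Optimal node ranking of
trees. \emph{Information Processing Letters} 28, 225--229.

\bibitem[Leonard(1983)]{Leonard1983}
Leonard, H.~B. (1983). Elicitation of honest preferences for the assignment of
individuals to positions. \emph{Journal of Political Economy} 91, 461--479.

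\bibitem[Maskin(1999)]{Maskin1999}
Maskin, E. (1999). Nash equilibrium and welfare optimality. \emph{Review of
Economic Studies} 66, 23--38.

\bibitem[Roth and Sotomayor(1990)]{RothSotomayor1990}
Roth, A.~E. and M.~Sotomayor (1990). \emph{Two-Sided Matching: A Study in
Game-Theoretic Modeling and Analysis}. Cambridge University Press.

\bibitem[Saijo et~al.(2007)]{Saijo2007}
Saijo, T., T.~Sj\"ostr\"om, and T.~Yamato (2007). Secure implementation.
\emph{Theoretical Economics} 2, 203--229.

\bibitem[Shapley and Shubik(1971)]{ShapleyShubik1971}
Shapley, L.~S. and M.~Shubik (1971). The assignment game I: The core.
\emph{International Journal of Game Theory} 1, 111--130.

\bibitem[Vaccari(2026)]{Vaccari2026}
Vaccari, F. (2026). Market tallies: Minimal information for efficient trade.
arXiv:2607.19140.

\bibitem[Vickrey(1961)]{Vickrey1961}
Vickrey, W. (1961). Counterspeculation, auctions, and competitive sealed
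tenders. \emph{Journal of Finance} 16, 8--37.

\bibitem[Yan(2025)]{Yan2025}
Yan, E. (2025). Information about other agents in mechanism design.
arXiv:2407.00037.

\end{thebibliography}
\end{document}
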